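# Encoding Fuzzy Answer Sets in Quantifier-Free Real Arithmetic Can Require Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy answer set programs can be solved by translation into satisfiability modulo theories (SMT). Completion and ordered completion give compact quantifier-free theories, but ordered completion excludes recursive Łukasiewicz disjunction, even in the rules $p\leftarrow p\oplus p$ that force an atom to be Boolean. We prove that this restriction cannot be lifted at linear cost. For $1\le m\le n$ we construct programs of size $O(n)$, with atomic heads and with $\oplus$ occurring only in $m$ such rules, for which every quantifier-free theory of real arithmetic that preserves the stable models has size $\Omega(nm)$. The bound is unconditional, and it allows arbitrary auxiliary variables and nonlinear terms. It is matched by an extension of ordered completion to a class that contains all head cycle free programs without recursive Gödel conjunction. We also give programs with $O(n)$ atoms for which every universally quantified linear encoding of polynomial size, without if-then-else terms, with $N$ free and $k$ quantified variables, has $(k+1)N=\Omega(n^2)$. The known quantified translation attains this bound.

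## 1 Introduction

Answer set programming (ASP) (Gelfond and Lifschitz 1991) describes the solutions of a problem as the stable models of a set of rules. Fuzzy answer set programming (FASP) (Van Nieuwenborgh et al. 2007; Lee and Wang 2014) lets the atoms of such rules take degrees in $[0,1]$. Boolean atoms remain available, because the *crispifying rule* $p\leftarrow p\oplus p$ raises any positive degree of $p$ to $1$. Graded and Boolean atoms can therefore depend on each other recursively.

**Example 1.** A block of $n$ rules computes a trust score from two graded pieces of evidence. There are $m$ Boolean access levels. Reaching a level discloses stronger evidence, which is fed to the same block, and the next level is granted if the new score exceeds a threshold. A stable model records only the last score. Its stability, however, depends on all $m$ scores obtained along the way. ∎

A common way to compute stable models is to translate the program into a theory of some other logic. For ASP programs with atomic heads, translations without auxiliary atoms have superpolynomial size under a complexity assumption (Lifschitz and Razborov 2006). Auxiliary variables that rank the atoms remove this obstacle (Ben-Eliyahu and Dechter 1994; Janhunen 2004), and give a translation of linear size into difference logic (Niemelä 2008). For FASP, there are translations into fuzzy logic by completion and loop formulas (Janssen et al. 2012), into bilevel programming (Blondeel et al. 2014), and into ASP for finitely many truth degrees (Mushthofa et al. 2014).

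Alviano and Peñaloza (2015) give three translations of FASP into SMT. The general one has a free and a universally quantified variable for each atom. Completion avoids quantifiers if the program is acyclic apart from its crispifying rules. Ordered completion avoids them for head cycle free programs without recursive $\oplus$ whose head connectives are $\oplus$ and Gödel conjunction. Thus crispifying rules are cheap, and so is recursion without $\oplus$. The authors note that ordered completion fails when the two are combined. This leaves open whether a better ranking, or an entirely different encoding, could handle the combination at a similar cost.

We show that no quantifier-free encoding in real arithmetic can. For programs shaped like Example 1, an encoding that preserves the stable models must be as large as $m$ copies of the block, up to a constant factor (Section 3.2). The same holds for head cycle free programs without $\oplus$ that use Łukasiewicz conjunction in heads and Gödel conjunction in bodies. We know of no earlier superlinear lower bound on the size of such encodings that is unconditional and permits arbitrary auxiliary variables. The construction also limits how far the number of quantified variables in the general translation can be reduced (Section 3.3).

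Three known ideas enter the lower bound. One is that small monotone circuits can describe polygons with exponentially many vertices (Hrubeš and Yehudayoff 2021). Our block obtains such a polygon by folding a parabola, in the manner of Yarotsky (2017). The other two are the midpoint argument of Lubin et al. (2017) and the counting of connected components of Ben-Or (1983). Applied to one block of size $n$, these tools give only $\Omega(n)$. The new step is to make the minimality of a stable model evaluate the same block on $m$ independent inputs.

The bound is tight. Section 4 defines *staged completion*, which uses $2m+1$ copies of a program in which at most $m$ connectives can stop the growth of a cycle. It applies to a class containing the programs of Section 3, those covered by ordered completion, and all head cycle free programs over the Łukasiewicz connectives. The idea of accelerating a growing cycle until it meets a bound comes from interval analysis (Gawlitza and Seidl 2007; Gawlitza et al. 2009). We turn it into a certificate of linear size for each bound that is met.

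## 2 Background

We use the language of Alviano and Peñaloza (2015).

### 2.1 Fuzzy Answer Set Programming

An *atom* is a propositional atom or a number in $[0,1]$. *Expressions* are built from atoms with negation ${\sim}$ and the connectives $\otimes,\oplus,\barwedge,\veebar$. A *rule* has the form $\alpha\leftarrow\beta$. Its body $\beta$ is an expression, and its head $\alpha$ is an atom or several atoms joined by the same connective. A *program* $\Pi$ is a finite set of rules. Its propositional atoms form the set $\mathit{At}(\Pi)$. Its *size* $\|\Pi\|$ is the number of occurrences of atoms, connectives and negations.

An *interpretation* $I:\mathit{At}(\Pi)\to[0,1]$ is extended to expressions by ${\sim}x=1-x$ and

$$x\otimes y=\max(x+y-1,0),\quad x\oplus y=\min(x+y,1),\quad x\barwedge y=\min(x,y),\quad x\veebar y=\max(x,y).$$

It is a *model* of $\Pi$ if $I(\alpha)\ge I(\beta)$ for all rules $\alpha\leftarrow\beta$. The *reduct* $\Pi^I$ replaces each outermost ${\sim}\gamma$ by the number $1-I(\gamma)$. A model $I$ is *stable* if $\Pi^I$ has no model $J\ne I$ with $J\le I$ pointwise.

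The *expression graph* of $\Pi$ refines the usual dependency graph. Its *nodes* are the propositional atoms and the occurrences of subexpressions in bodies that are not inside a negation. Occurrences of a propositional atom are identified with that atom. A node $\beta\odot\gamma$ has arcs to $\beta$ and $\gamma$. Each rule $\alpha\leftarrow\beta$ contributes an arc from every propositional atom of $\alpha$ to $\beta$. Numbers and negated expressions are *leaves*, without outgoing arcs.

*Components* are strongly connected components, and *cycles* are directed cycles without repeated nodes. An occurrence of a connective in a body is *recursive* if its node lies on a cycle. A program is *head cycle free* (HCF) if no head contains two occurrences of propositional atoms from the same component.

### 2.2 Satisfiability Modulo Theories

*Terms* are built from real numerals and *constants* (the free variables) by $+$, $-$, multiplication, and $\mathit{ite}(\varphi,t_1,t_2)$. The last term equals $t_1$ if the formula $\varphi$ holds and $t_2$ otherwise. A *comparison* relates two terms by $<,\le,=,\ne,\ge$ or $>$. Quantifier-free formulas are Boolean combinations of comparisons.

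A *theory* is a finite set of formulas, and a *model* assigns reals to the constants so that all formulas hold. A theory is *linear* if each product has a numeral as a factor. Its *size* is the number of its distinct subterms and subformulas. Hence repeated subterms are counted once, and every numeral has unit cost.

A theory $\Gamma$ *captures* $\Pi$ *on* $A\subseteq\mathit{At}(\Pi)$ if the atoms in $A$ are among its constants, and the models of $\Gamma$ and the stable models of $\Pi$ have the same restrictions to $A$. We omit $A$ when it is $\mathit{At}(\Pi)$. Any number of auxiliary constants is allowed, and their values need not be unique. We do not require $\Gamma$ to be efficiently computable from $\Pi$.

## 3 Lower Bounds

### 3.1 Reusing a Block of Rules

Fix integers $n,m\ge1$ and an even integer $w\ge2$. The case $w=2$ suffices until Section 3.3. Let $\ell:=m+2n+1$. We write $\alpha^k$ for the $\otimes$-conjunction of $k$ copies of $\alpha$, and omit this factor if $k=0$. Consider the following rules, where $j$ ranges over $[1..m]$:

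$$e_0\leftarrow1\qquad e_i\leftarrow e_{i-1}\otimes({\sim}e_i)^{w-1}\quad(i\in[1..\ell])\tag{1}$$

$$p_j\leftarrow{\sim}{\sim}p_j\qquad q_j\leftarrow{\sim}{\sim}q_j\tag{2}$$

$$f_0\leftarrow1\qquad a_0\leftarrow f_{j-1}\otimes p_j\qquad b_0\leftarrow f_{j-1}\otimes q_j\tag{3}$$

$$a_i\leftarrow\beta_{i,k}\ \ (k\text{ even})\qquad b_i\leftarrow\beta_{i,k}\ \ (k\text{ odd})\qquad(i\in[1..n],\ k\in[0..w])\tag{4}$$

$$0\leftarrow{\sim}f_m\tag{5}$$

Here

$$\beta_{i,k}:=a_{i-1}^{\,w-k}\otimes b_{i-1}^{\,k}\otimes({\sim}e_{m+n+1+i})^{(k-w/2)^2}.$$

The program $\Pi^\oplus_{n,m,w}$ consists of (1)–(5) and

$$f_j\leftarrow a_n\otimes e_j\qquad f_j\leftarrow f_j\oplus f_j.\tag{6}$$

The program $\Pi^\otimes_{n,m,w}$ consists of (1)–(5) and

$$f_j\otimes h\leftarrow(a_n\otimes e_j)\barwedge e_\ell\qquad h\leftarrow e_\ell\qquad 0\leftarrow h\otimes{\sim}e_\ell.\tag{7}$$

Both programs have $O(n+m)$ atoms and size $O((n+m)w^3)$, and the only numbers in them are $0$ and $1$. The first has atomic heads and uses $\oplus$ only in $m$ crispifying rules. The second has no $\oplus$, and it is HCF because $h$ lies on no cycle.

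Intuitively, (1) gives $e_i$ the degree $w^{-i}$, and (2) guesses the degrees of the *input atoms* $p_j,q_j$. The rules (4) form the block of Example 1. When the flag $f_{j-1}$ is true, (3) passes the $j$-th pair of inputs to the block. If the output $a_n$ is then large enough, (6) or (7) makes $f_j$ true.

The block is easiest to analyze through distances from $1$, which $\otimes$ adds up. Let $\rho_i:=w^{-(m+n+1+i)}$. Given $A_0,B_0\in[0,1]$, let $A_i$ and $B_i$ be the minima, over the even and the odd $k\in[0..w]$ respectively, of

$$(w-k)A_{i-1}+kB_{i-1}+\rho_i(k-w/2)^2.\tag{8}$$

If $a_0,b_0$ have degrees $1-A_0,1-B_0$, then the least degrees of $a_i,b_i$ satisfying (4) are $\max(1-A_i,0)$ and $\max(1-B_i,0)$. To describe $A_n$, define

$$G:=2w^{-n}\mathbb Z,\qquad \kappa:=\frac14\sum_{i=0}^{n-1}w^{-2i},\qquad \Phi(t,x):=t+\kappa-x^2+\operatorname{dist}(x,G)^2.$$

The function $x^2-\operatorname{dist}(x,G)^2$ is the upper envelope of the tangents to the parabola $x^2$ at the points of $G$.

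**Lemma 1.** If $x\in[0,1]$, $A_0=\rho_0t$ and $B_0=\rho_0(t+1-2x)$, then $A_n=w^{-(m+1)}\Phi(t,x)$.

The parameter $t$ only shifts the output. We use this freedom to place the pairs of inputs in successive windows, so that each pair overrides the earlier ones. Let $T_j:=w^{m+1-j}$ and $\varepsilon:=w^{-2n}$. A sequence $(t_j,x_j)_{j\in[1..m]}$ is *admissible* if, for every $j$, we have $x_j\in[0,1]$ and both $t_j$ and $t_j+1-2x_j$ lie in $[T_j-1,T_j+1]$. Such a sequence determines an assignment $X$ to the input atoms:

$$X(p_j):=1-\rho_0t_j,\qquad X(q_j):=1-\rho_0(t_j+1-2x_j).\tag{9}$$

These degrees lie in $[0,1]$. They are nondecreasing in $j$, because $T_j-T_{j+1}\ge2$ for $j<m$.

**Lemma 2.** Let $\Pi$ be $\Pi^\oplus_{n,m,w}$ or $\Pi^\otimes_{n,m,w}$, and let $X$ be given by an admissible sequence.

(i) If $\Phi(t_j,x_j)\le T_j-\varepsilon$ for all $j$, then $X$ extends to a stable model of $\Pi$.

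(ii) If $\Phi(t_j,x_j)\ge T_j$ for some $j$, then it does not.

### 3.2 Quantifier-Free Theories

For $x\in[0,1]^m$, let $X_x$ be the assignment (9) for

$$t_j:=T_j-\kappa-\varepsilon+x_j^2.\tag{10}$$

This sequence is admissible, since $t_j+1-2x_j=T_j-\kappa-\varepsilon+(1-x_j)^2$ and $0<\kappa+\varepsilon<1$. Let $W:=(G\cap[0,1])^m$, so that

$$|W|=(w^n/2+1)^m>w^{(n-1)m}.$$

For $x\in W$, the $j$-th pair of inputs lies just outside one side of a convex polygon. The midpoint of two different such pairs falls into the polygon, where the flag $f_j$ is no longer derived.

**Lemma 3.** Let $\Pi$ be $\Pi^\oplus_{n,m,w}$ or $\Pi^\otimes_{n,m,w}$. For each $x\in W$, the assignment $X_x$ extends to a stable model of $\Pi$. For distinct $x,x'\in W$, the assignment $(X_x+X_{x'})/2$ does not.

The stable models therefore cannot be written as a union of fewer than $|W|$ convex sets. In contrast, the models of a quantifier-free linear theory with $s$ comparisons form a union of at most $3^s$ convex sets. For nonlinear theories we count connected components instead, after intersecting with the parabolas (10).

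**Theorem 1.** Let $\Gamma$ be a quantifier-free theory that captures $\Pi^\oplus_{n,m,2}$ or $\Pi^\otimes_{n,m,2}$ on the input atoms.

(i) Suppose that $\Gamma$ is linear, has $s$ distinct comparisons, and has $z\ge0$ auxiliary constants that are restricted to range over $\mathbb Z$. Then $s\log_23+z\ge(n-1)m$.

(ii) Suppose that all constants range over $\mathbb R$, and allow arbitrary products. Then the size of $\Gamma$ is at least $\big((n-1)\log_32-4\big)m/3$.

For $m=n$, the programs have size $O(n)$ and the theories have size $\Omega(n^2)$. Part (i) also covers mixed integer linear programs, even with unbounded integer variables.

### 3.3 Quantified Theories

The general translation of Alviano and Peñaloza (2015) describes a model $I$ with one constant per atom. With one universally quantified variable per atom, it then states that every model $J\le I$ of $\Pi^I$ equals $I$. It is natural to ask whether a few quantified variables would suffice.

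Call a theory *$k$-universal* if its formulas have the form $\forall y_1\cdots\forall y_k.\psi$, where $\psi$ is quantifier-free, linear and free of $\mathit{ite}$. The value $k=0$ is allowed. Each rule in (1)–(7) can be expressed by a Boolean combination of a bounded number of linear inequalities. For our programs, the general translation can thus be written as an $|\mathit{At}(\Pi)|$-universal theory with $|\mathit{At}(\Pi)|$ constants and $O(\|\Pi\|)$ comparisons.

**Lemma 4.** The models of a $k$-universal theory with $N$ constants and $s\ge1$ distinct comparisons form a union of at most $(2M+1)^N$ convex sets, where $M=\min(s^{k+1},2^s)$.

**Theorem 2.** If a $k$-universal theory with $N$ constants and $s$ distinct comparisons captures $\Pi^\oplus_{n,m,w}$ or $\Pi^\otimes_{n,m,w}$ on the input atoms, then

$$(k+1)\,N\log(3s)\ \ge\ (n-1)\,m\log w.$$

In particular, for $m=n$ and $w=2n$ the programs have $O(n)$ atoms and polynomial size, and every family of such theories of polynomial size has $(k+1)N=\Omega(n^2)$.

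A translation of this kind that has polynomial size and keeps $O(n)$ constants therefore needs $\Omega(n)$ quantified variables. One that has polynomial size and no quantifiers needs $\Omega(n^2)$ constants.

Lemma 4 also shows that the programs $\Pi^\oplus_{n,n,2}$ are extremal, up to a constant factor in the exponent.

**Proposition 1.** The stable models of any program $\Pi$ form a union of $2^{O(\|\Pi\|^2)}$ convex sets.

## 4 Translation into SMT

We now match Theorem 1. Head connectives are treated directly, without shifting them into bodies. One reason is that the shift adds recursive occurrences of $\oplus$. Another is that the shift of $\veebar$ in the arXiv version of Alviano and Peñaloza (2015) can lose stable models. For $p_1\veebar p_2\leftarrow1$, it makes $p_1$ and an auxiliary atom depend positively on each other, and the model with $p_1=1$ and $p_2=0$ is no longer stable.

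### 4.1 Caps and Gates

An arc of the expression graph is *expanding* if it leaves a $\oplus$-node or comes from a rule with head connective $\otimes$. A *cap* is a $\oplus$-node or $\barwedge$-node that lies on a cycle with an expanding arc. A program is *tame* if it is HCF and each $\barwedge$-node that is a cap has an operand outside its own component.

**Example 2.** The following HCF programs are tame.

- Programs without recursive $\barwedge$. Their caps are the recursive occurrences of $\oplus$.
- Programs without $\otimes$ in heads, in which $\oplus$ is recursive only in $m\ge0$ crispifying rules. They have $m$ caps, since a cycle through the body of $p\leftarrow p\oplus p$ visits only that body and $p$. The case $m=0$ includes the programs covered by ordered completion.
- The programs $\Pi^\oplus_{n,m,w}$ and $\Pi^\otimes_{n,m,w}$. They have at most $m$ caps. ∎

Let $I$ be a model of an HCF program, extended to all nodes. A *state* is a map $K$ from nodes to reals with $0\le K\le I$. For a successor $u$ of a node $v$, let $K_v(u)$ be $K(u)$ if $u$ is in the component of $v$, and $I(u)$ otherwise. Each node $v$ has *gates*, which are functions of the state:

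- A leaf $v$ has the gate $I(v)$.
- A node $v=\beta\odot\gamma$ with $\odot\in\{\otimes,\oplus,\barwedge\}$ has the gate $K_v(\beta)\odot K_v(\gamma)$.
- A node $v=\beta\veebar\gamma$ has the two gates $K_v(\beta)$ and $K_v(\gamma)$.
- An atom $p$ has one gate for each rule $\alpha\leftarrow\beta$ with $p$ in $\alpha$. It is given by the table below, where $y:=K_p(\beta)$ and $c$ is the value under $I$ of $\alpha$ with $p$ removed.

| Head | Gate |
|---|---|
| atomic, or $\barwedge$ | $y$ |
| $\oplus$ | $\max(y-c,0)$ |
| $\veebar$ | $y$ if $y>c$, and $0$ otherwise |
| $\otimes$ | $y+1-c$ if $y>0$, and $0$ otherwise |

The table gives the least degree of $p$ for which the head has value at least $y$, when the other head atoms keep their values under $I$. For $\barwedge$ this uses $c\ge I(\beta)\ge y$.

Every gate $g$ of $v$ is monotone and satisfies $0\le g(K)\le I(v)$. The *arguments* of $g$ are those nodes read by $g$ that lie in the component of $v$. If the arc by which $g$ reads an argument $u$ is not expanding, then

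$$g(K)\le K(u).\tag{11}$$

A gate is *plain* unless it belongs to a $\barwedge$-node with both operands in its own component. For each plain gate there are $a\in\mathbb R$ and a *bound* $b\in\mathbb R\cup\{\infty\}$, independent of $K$, such that

$$g(K)=\min\Big(b,\ a+\sum_uK(u)\Big)\qquad\text{whenever }g(K)>0.\tag{12}$$

The sum ranges over the arguments, with multiplicity. For a $\oplus$-node we take $b=1$. For a $\barwedge$-node with one argument, $b$ is the value under $I$ of the other operand. In all other cases $b=\infty$.

A state $K$ is *closed* if $g(K)\le K(v)$ for all nodes $v$ and all gates $g$ of $v$. The state $I$ is closed. By monotonicity, the pointwise infimum $L$ of all closed states is closed too.

**Lemma 5.** A model $I$ of an HCF program is stable if and only if $L=I$.

### 4.2 Staged Completion

We certify $L=I$ by steps that lead from the zero state to $I$ and cannot pass $L$. Let $K\le K'$ be states, and call $v$ *raised* if $K(v)<K'(v)$.

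A *derivation* $K\to K'$ requires a real rank $r(v)$ for each node, such that every raised $v$ has a gate $g$ with

$$K'(v)=g(K')\quad\text{and}\quad r(u)<r(v)\text{ for all arguments }u\text{ of }g.\tag{13}$$

This is the acyclic support of ordered completion, taken relative to $K$.

A *jump* $K\Rightarrow K'$ requires ranks such that every raised $v$ has a plain gate $g$ with $K'(v)=g(K')$, $g(K)>0$, and

$$K(v)<g(K),\quad\text{or}\quad K(v)=g(K)\text{ and }r(u)<r(v)\text{ for some raised argument }u\text{ of }g.\tag{14}$$

A jump permits cyclic support. In exchange, each increase must be traced back to a gate that is already violated in $K$.

**Example 3.** Ordered completion misses the stable model $I(p)=1$ of $\{p\leftarrow p\oplus0.1\}$. Let $v$ be the node $p\oplus0.1$, and take $r(p)<r(v)$. A derivation from the zero state raises $v$ and the leaf to $0.1$, and leaves $p$ at $0$. A jump then raises $p$ and $v$ to $1$. The atom $p$ uses the first alternative of (14), and $v$ uses the second. ∎

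**Lemma 6.** Let $I$ be a model of an HCF program. If $K\le L$, and $K\to K'$ or $K\Rightarrow K'$, then $K'\le L$.

In a tame program, each cap $v$ has a plain gate with a finite bound $b\ge I(v)$. The cap is *full* in $K$ if $K(v)=b$. A full cap stays full in all larger states.

**Lemma 7.** Let $I$ be a model of a tame program, and let $K\le L$ be a state. Then $K\to L$, or there are states with $K\to H\Rightarrow K'$ such that some cap is full in $K'$ but not in $K$.

The *staged completion* $\mathit{scomp}_m(\Pi)$ states that $I$ is a model of $\Pi$ and that

$$0=K_0\to H_0\Rightarrow K_1\to H_1\Rightarrow\cdots\Rightarrow K_m\to H_m=I.\tag{15}$$

It has constants for the values of all subexpressions under $I$, for the entries of these states, and for the ranks of each step.

**Theorem 3.** Let $\Pi$ be HCF and $m\ge0$. Then $\mathit{scomp}_m(\Pi)$ is a quantifier-free linear theory of size $O((m+1)\|\Pi\|)$, and each of its models restricts to a stable model of $\Pi$. If $\Pi$ is tame and has at most $m$ caps, then $\mathit{scomp}_m(\Pi)$ captures $\Pi$.

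Together, Theorems 1 and 3 determine the worst-case cost of caps.

**Corollary 1.** Let $1\le m\le n$. The worst-case size of a smallest quantifier-free theory capturing a tame program of size at most $n$ with at most $m$ caps is $\Theta(nm)$, as $n\to\infty$ and uniformly in $m$.

They also determine which connectives can be added to ordered completion at linear cost.

**Corollary 2.** Let $\mathcal H$ and $\mathcal R$ be sets of connectives with $\otimes\in\mathcal R$. Consider the HCF programs whose head connectives are in $\mathcal H$ and whose recursive body connectives are in $\mathcal R$. These programs are captured by quantifier-free theories of linear size if and only if $\oplus\notin\mathcal R$, and $\otimes\notin\mathcal H$ or $\barwedge\notin\mathcal R$. In every other case, some of these programs $\Pi$ require size $\Omega(\|\Pi\|^2)$.

## 5 Conclusions

Ranks suffice for ordered completion because each atom can be justified by the final degrees of other atoms. With a crispifying rule on a longer cycle, stability can depend on intermediate degrees that the stable model does not record. We proved that, in the worst case, a quantifier-free encoding must pay for a copy of the program for each such rule, and that this payment suffices for tame programs. For universal linear encodings of polynomial size without $\mathit{ite}$, the general translation is optimal on our programs, up to a constant factor, in the product $(k+1)N$.

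The lower bounds concern encodings that preserve truth degrees. They do not apply to reductions that preserve only the existence of a stable model, and they do not bound the running time of solvers. Staged completion is sound for all HCF programs, but its completeness is proved only for tame ones, and it has not been implemented. Since it is sound for every $m$, a solver could add stages one at a time and stop at the first model found.

## Appendix A Proofs

**Proof of Lemma 1.** Define $d_i:=\operatorname{dist}(w^ix,2\mathbb Z)\in[0,1]$, and

$$y_0:=\rho_0(t-x^2),\qquad y_i:=wy_{i-1}+w\rho_{i-1}/4.$$

We show by induction that

$$A_i=y_i+\rho_id_i^2,\qquad B_i=y_i+\rho_i(1-d_i)^2.$$

For $i=0$ this follows from $d_0=x$. For $i\ge1$, write $d=d_{i-1}$. Since $\rho_{i-1}=w\rho_i$, expression (8) equals

$$wy_{i-1}+w\rho_i(wd^2-2kd+k)+\rho_i(k-w/2)^2=y_i+\rho_i(wd-k)^2.$$

As $wd\in[0,w]$, the set $[0..w]$ contains a nearest even and a nearest odd integer to $wd$, and their distances from $wd$ add up to $1$. Moreover, $wd\equiv\pm w^ix\pmod 2$, so the first distance is $d_i$. This completes the induction.

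Solving the recurrence gives $y_n=w^n\rho_0(t-x^2+\kappa)$. Also, $d_n=w^n\operatorname{dist}(x,G)$, so $\rho_nd_n^2=w^n\rho_0\operatorname{dist}(x,G)^2$. The claim follows from $w^n\rho_0=w^{-(m+1)}$. □

**Proof of Lemma 2.** Put $\eta:=w^{-\ell}=w^{-(m+1)}\varepsilon$.

The atom $e_i$ occurs in just one head, which is atomic. In a stable model $I$, it therefore has the value of the corresponding body; otherwise it could be lowered to that value without violating the reduct. Thus $I(e_0)=1$ and $I(e_i)=\max(I(e_{i-1})-(w-1)I(e_i),0)$, which gives $I(e_i)=w^{-i}$. The last two rules of (7), if present, give $I(h)=\eta$.

Call $e_i,p_j,q_j$ and $h$ the *fixed atoms*. Let $P$ be the set of interpretations that give them the values $w^{-i},X(p_j),X(q_j)$ and $\eta$, and that satisfy all rules except possibly (5). The rules that mention only fixed atoms hold for these values. Every other rule except (5) requires some $a_i$, $b_i$ or $f_j$ to be at least a monotone function of the non-fixed atoms. For the first rule of (7), whose body has a value $y\le\eta$, this function is $y+1-\eta$ if $y>0$, and $0$ otherwise.

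Hence $P$ is closed under pointwise infima. It contains the interpretation in which all non-fixed atoms are $1$, so it has a least element $I^*$.

We claim that $X$ extends to a stable model if and only if $I^*(f_m)=1$. Note that outside (5) only fixed atoms are negated.

- If a stable model $I$ extends $X$, then $I\in P$ and $I(f_m)=1$. The reduct of (5) is $0\leftarrow0$, so $I^*\le I$ is a model of $\Pi^I$. Thus $I^*=I$.
- If $I^*(f_m)=1$, then $I^*$ is a model. Any model $J\le I^*$ of its reduct agrees with $I^*$ on the fixed atoms, by the reducts of (1), (2) and $h\leftarrow e_\ell$. Thus $J\in P$, and $J=I^*$.

*Proof of (i).* We have $I^*(f_0)=1$. Suppose that $I^*(f_{j-1})=1$. By (3), $I^*(a_0)\ge X(p_j)$ and $I^*(b_0)\ge X(q_j)$. Lemma 1 and monotonicity give

$$I^*(a_n)\ge1-w^{-(m+1)}(T_j-\varepsilon)=1-w^{-j}+\eta.$$

So $I^*(a_n\otimes e_j)\ge\eta$, and either of (6) and (7) forces $I^*(f_j)=1$. By induction, $I^*(f_m)=1$.

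*Proof of (ii).* Let $\Phi(t_j,x_j)\ge T_j$. Define $J$ on the fixed atoms as above. Set $J(f_i)=1$ for $i<j$ and $J(f_i)=0$ for $i\ge j$. Set $J(a_0)=X(p_j)$ and $J(b_0)=X(q_j)$, and give the remaining $a_i,b_i$ the least values satisfying (4).

The rules (3) hold, because the input degrees are nondecreasing in their index. By Lemma 1, $J(a_n)\le1-w^{-j}$, so $J(a_n\otimes e_i)=0$ for $i\ge j$. Hence the rules for $f_i$ hold for $i\ge j$. They hold for $i<j$ because $J(f_i)=1$. Thus $J\in P$, and $I^*(f_m)\le J(f_m)=0$. □

**Proof of Lemma 3.** The parameters (10) satisfy

$$\Phi(t_j,x_j)=T_j-\varepsilon+\operatorname{dist}(x_j,G)^2.\tag{16}$$

For $x\in W$, Lemma 2(i) therefore applies.

The map (9) is affine, and the admissible sequences form a convex set. So $(X_x+X_{x'})/2$ is given by the admissible sequence of averages $(\bar t_j,\bar x_j)$. Choose $j$ with $x_j\ne x'_j$. Then $|x_j-x'_j|\ge2w^{-n}$, and

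$$\Phi(\bar t_j,\bar x_j)\ge T_j-\varepsilon+\frac{x_j^2+x_j'^2}{2}-\bar x_j^2=T_j-\varepsilon+\frac{(x_j-x'_j)^2}{4}\ge T_j.$$

Now Lemma 2(ii) applies. □

**Proof of Theorem 1.** The *pattern* of an assignment to the constants records, for each comparison of $\Gamma$, whether its left term is smaller than, equal to, or greater than its right term. Comparisons inside $\mathit{ite}$ terms are included. The pattern determines the truth of every subformula.

*Proof of (i).* By Lemma 3, for each $x\in W$ there is a model of $\Gamma$ extending $X_x$. If $|W|>3^s2^z$, two of these models have the same pattern and the same parities on the integer constants. Their midpoint is integral on those constants.

By simultaneous induction on terms and formulas, each term has at the midpoint the average of its two values, and each comparison keeps its outcome. For an $\mathit{ite}$ term, this holds because all three assignments select the same branch. So the midpoint is a model of $\Gamma$, contradicting Lemma 3. Hence $3^s2^z\ge|W|>2^{(n-1)m}$.

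*Proof of (ii).* We use the theorem of Milnor (1964): the common zero set in $\mathbb R^D$ of finitely many polynomials of degree at most $d$ has at most $d(2d-1)^{D-1}$ connected components.

Let $S$ be the size of $\Gamma$. For each pattern $\tau$ that makes $\Gamma$ true, define a set $Z_\tau$ by the following equations of degree at most $2$.

- Each subterm has a variable. For a numeral or a compound term, an equation expresses its value. For an $\mathit{ite}$ term, this is the value of the branch selected by $\tau$.
- For each comparison, let $\delta$ be the difference of the variables of its two terms. According to $\tau$, impose $\delta=0$, or $\pm\delta=y^2$ and $yy'=1$ with fresh variables $y,y'$.
- For each $j$, take fresh variables $x_j,y_j$ and impose $x_j(1-x_j)=y_j^2$, which forces $x_j\in[0,1]$. Impose also $p_j=X_x(p_j)$ and $q_j=X_x(q_j)$, as given by (9) and (10).

There are at most $2S+4m$ variables, so $Z_\tau$ has at most $3^{2S+4m}$ connected components. By induction on terms and formulas, each point of $Z_\tau$ gives an assignment with pattern $\tau$, and hence a model of $\Gamma$ extending $X_x$. Conversely, by Lemma 3, each $x\in W$ comes from a point of some $Z_\tau$.

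Distinct $x,x'\in W$ cannot come from the same connected component. Otherwise, for an index $j$ with $x_j\ne x'_j$, that component would contain a point whose coordinate $x_j$ is an odd multiple of $2^{-n}$. There $\operatorname{dist}(x_j,G)^2=\varepsilon$, so (16) gives $\Phi(t_j,x_j)=T_j$, contradicting Lemma 2(ii).

There are at most $3^S$ patterns. Therefore $2^{(n-1)m}\le3^{3S+4m}$, which is the claimed bound. □

**Proof of Lemma 4.** An *elementary vector* of a subspace is a nonzero vector of inclusion-minimal support. It is determined by its support up to scaling. We use Theorem 22.6 of Rockafellar (1970). For a subspace $U\subseteq\mathbb R^s$ and nonempty real intervals $E_1,\dots,E_s$, not necessarily closed or bounded, it states that $U$ misses $E_1\times\dots\times E_s$ if and only if some elementary vector $\lambda$ of $U^\perp$ satisfies $\sum_i\lambda_iE_i\subseteq(0,\infty)$.

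Write the theory as one formula $\forall y.\psi(c,y)$, with $c\in\mathbb R^N$ and $y\in\mathbb R^k$. Its $i$-th comparison tests the sign of $l_i(y)+o_i(c)$, where $l_i$ is linear and $o_i$ is affine. Let $U:=\{(l_1(y),\dots,l_s(y))\mid y\in\mathbb R^k\}$.

The support of an elementary vector of $U^\perp$ indexes a minimal dependent family of the $l_i$, so it has between $1$ and $k+1$ elements. Up to scaling, there are thus at most $M$ elementary vectors $\lambda$. Each gives an affine function $F_\lambda(c):=\sum_i\lambda_io_i(c)$.

Choose $S_i\in\{(-\infty,0),\{0\},(0,\infty)\}$ for each $i$, and apply the cited theorem to $E_i=S_i-o_i(c)$. It shows that some $y$ satisfies $l_i(y)+o_i(c)\in S_i$ for all $i$, unless some elementary $\lambda$ has

$$\sum_i\lambda_iS_i\subseteq(F_\lambda(c),\infty),$$

in which case no such $y$ exists. The set on the left is $\{0\}$, $(0,\infty)$, $(-\infty,0)$ or $\mathbb R$. So the inclusion depends on $c$ only through the sign of $F_\lambda(c)$. The signs of at most $M$ affine functions therefore determine which patterns occur as $y$ varies, and hence whether $c$ is a model.

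Each vector of signs defines a convex set. Let $R(M,N)$ be the largest possible number of nonempty such sets. A new hyperplane splits each set that it crosses into three, so $R(M,N)\le R(M-1,N)+2R(M-1,N-1)$, with $R(0,N)=R(M,0)=1$. Hence

$$R(M,N)\le\sum_{i\le N}2^i\binom Mi\le(2M+1)^N.\qquad\square$$

**Proof of Theorem 2.** By Lemma 3, a convex set of models contains extensions of at most one $X_x$ with $x\in W$, and each of these assignments has an extension. Lemma 4 gives

$$w^{(n-1)m}\le|W|\le(2s^{k+1}+1)^N\le(3s)^{(k+1)N}.$$

Taking logarithms proves the inequality. If $m=n$, $w=2n$ and $s$ is polynomial in $n$, then $\log(3s)=O(\log w)$, which proves the last claim. □

**Proof of Proposition 1.** Introduce a constant for the value of each subexpression under $I$, and a quantified variable for the value under $J$ of each subexpression of the reduct. The equation defining such a value from its operands is a Boolean combination of a bounded number of linear comparisons without $\mathit{ite}$.

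State that the constants satisfy their equations and describe a model. State also that, whenever the variables satisfy their equations and describe a model $J\le I$ of the reduct, $J=I$. This universal theory captures $\Pi$ and has $N,s=O(\|\Pi\|)$. Apply Lemma 4 with $M\le2^s$, and project the convex sets onto $\mathit{At}(\Pi)$. □

**Proof of Lemma 5.** Extend an interpretation $J\le I$ to all nodes by evaluating them in the reduct $\Pi^I$. Then $J\le I$ on all nodes.

$(\Leftarrow)$ Suppose that $J\le I$, $J\ne I$, is a model of $\Pi^I$. Choose a component $C$ on which $J$ differs from $I$, such that $J=I$ on all other components reachable from $C$. Let $K$ equal $J$ on $C$ and $I$ elsewhere. We show that $K$ is closed, which implies $L\ne I$.

Gates of a node $v\notin C$ are at most $I(v)=K(v)$. For $v\in C$, we have $K_v(u)=J(u)$ for all successors $u$. If $v$ is not a propositional atom, its gates are therefore at most $J(v)$.

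If $v$ is an atom in the head of $\alpha\leftarrow\beta$, then $J(\alpha)\ge J(\beta)$. This remains true when the other atoms of $\alpha$ are raised to their values under $I$ and the body value is kept. So the gate of this rule is at most $J(v)$.

$(\Rightarrow)$ Suppose that $L$ differs from $I$ on a component $C$. Let $K$ equal $L$ on $C$ and $I$ elsewhere, and let $J$ be the interpretation that agrees with $K$ on propositional atoms.

We have $J(v)\le K(v)$ for every node $v$, by structural induction. This is clear for propositional atoms, for leaves, and for nodes outside $C$. For $v=\beta\odot\gamma$ in $C$, closedness of $L$ gives

$$J(v)\le K(\beta)\odot K(\gamma)=L_v(\beta)\odot L_v(\gamma)\le L(v).$$

In particular, $J$ differs from $I$ on some node, and hence on some atom.

Consider a rule $\alpha\leftarrow\beta$. If $\alpha$ has no atom in $C$, then $J(\alpha)=I(\alpha)\ge I(\beta)\ge J(\beta)$. Otherwise, since the program is HCF, $\alpha$ has exactly one occurrence of an atom $p\in C$, and its other atoms keep their values under $I$. As $L(p)$ is at least the gate of this rule at $L$, we get $J(\alpha)\ge L_p(\beta)=K(\beta)\ge J(\beta)$. Thus $J$ is a model of $\Pi^I$, and $I$ is not stable. □

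**Proof of Lemma 6.** Suppose that $K'\not\le L$.

*Derivations.* Take a node $v$ of least rank with $K'(v)>L(v)$. It is raised, so it has a gate $g$ as in (13). All arguments $u$ of $g$ satisfy $K'(u)\le L(u)$. Hence $K'(v)=g(K')\le g(L)\le L(v)$, a contradiction.

*Jumps.* Let $\lambda\in[0,1)$ be the largest number such that $Q:=K+\lambda(K'-K)\le L$. Call a raised node $v$ *tight* if $Q(v)=L(v)$. A tight node exists by the maximality of $\lambda$. Take a tight node $v$ of least rank, and let $g$ be its gate in the jump.

Since $g(K)>0$, formula (12) holds at all states above $K$, and $g$ is concave there. Therefore

$$Q(v)=L(v)\ge g(L)\ge g(Q)\ge(1-\lambda)g(K)+\lambda g(K')\ge(1-\lambda)K(v)+\lambda K'(v)=Q(v).$$

Equality holds throughout. In particular $g(L)=g(Q)$, and $g(K)=K(v)$ because $\lambda<1$.

By (14), $g$ has a raised argument $u$ of smaller rank than $v$. This node is not tight, so $Q(u)<L(u)$. Moreover, $g(Q)=Q(v)<K'(v)=g(K')\le b$, where $b$ is the bound of $g$. Now (12) gives $g(L)>g(Q)$, a contradiction. □

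**Proof of Lemma 7.** For a derivation $K\to H$, let $\sigma$ select a gate satisfying (13) for each raised node. The graph of $\sigma$, which has arcs from these nodes to the arguments of their selected gates, is acyclic. So $K$ and $\sigma$ determine $H$, and there are finitely many states $H$ with $K\to H$. One of them is $K$ itself.

Choose a pointwise maximal such $H$, with its selection $\sigma$ and ranks $r$. By Lemma 6, $H\le L$. If $H$ is closed, then $H=L$ and we are done. Otherwise, some node $v_0$ has a gate $g_0$ with $g_0(H)>H(v_0)$. Let $\sigma'$ select $g_0$ at $v_0$ and agree with $\sigma$ elsewhere.

*The graph of $\sigma'$ has a cycle.* If not, evaluate the selected gates in topological order, giving each node without a selected gate its value in $K$. Call the result $H'$. Every gate $g$ selected at a node $v$ satisfies $H(v)\le g(H)$. By induction, $H\le H'\le I$, and $H'(v_0)\ge g_0(H)>H(v_0)$. Since $K\to H'$, this contradicts the maximality of $H$.

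The cycle passes through $v_0$, because the graph of $\sigma$ is acyclic. Write it as $v_0,v_1,\dots,v_d=v_0$, with selected gates $g_0,\dots,g_{d-1}$. Then

$$g_0(H)>H(v_0)\ge K(v_0),\qquad g_i(H)=H(v_i)>K(v_i)\quad(0<i<d).\tag{17}$$

In particular, $g_i(H)>0$ for all $i$.

*All gates on the cycle are plain.* If the cycle had no expanding arc, then (11) and (17) would give $H(v_0)<H(v_1)\le\dots\le H(v_d)=H(v_0)$. So it has one, and all its $\oplus$-nodes and $\barwedge$-nodes are caps. Since the program is tame, every $g_i$ is plain.

*The jump.* Let $K'$ be the least state with $K'\ge H$ and $g_i(K')\le K'(v_i)$ for all $i$. It exists because $I$ is such a state and the gates are monotone.

Let $K''$ equal $g_i(K')$ at each $v_i$ and equal $H$ elsewhere. By (17), $H\le K''\le K'$, and so $g_i(K'')\le g_i(K')=K''(v_i)$. Minimality gives $K''=K'$. Thus $K'(v_i)=g_i(K')$ on the cycle, and $K'=H$ elsewhere.

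The ranks $r$ and the gates $g_i$ show that $H\Rightarrow K'$. The node $v_0$ satisfies the first alternative of (14). If $0<i<d$ and $H(v_i)<K'(v_i)$, then $g_i(H)=H(v_i)<g_i(K')$, so some argument $u$ of $g_i$ has $H(u)<K'(u)$. As $g_i$ is selected by $\sigma$, we have $r(u)<r(v_i)$. This is the second alternative.

*A cap becomes full.* Let $b_i$ be the bound of $g_i$, and let $\delta_i:=K'(v_i)-H(v_i)$. Suppose that $g_i(K')<b_i$ for all $i$. Then (12) and (17) give

$$\delta_i\ge g_i(K')-g_i(H)\ge\delta_{i+1},$$

and the first inequality is strict for $i=0$. Going around the cycle yields $\delta_0>\delta_0$.

Hence $K'(v_i)=g_i(K')=b_i$ for some $i$. This bound is finite, so $v_i$ is a cap, and it is full in $K'$. It is not full in $K$, since (17) gives $K(v_i)<g_i(H)\le b_i$. □

**Proof of Theorem 3.** The values of all subexpressions under $I$ are defined by $O(\|\Pi\|)$ linear formulas of bounded size, using $\mathit{ite}$. The same holds for the values $c$ in the table of gates: name the values of all prefixes and suffixes of each head, and obtain each $c$ from at most one prefix and one suffix.

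There are $O(\|\Pi\|)$ nodes and gates. Each gate is a linear term of bounded size with at most two arguments. Whether a gate is plain, and which nodes are its arguments, depends only on $\Pi$. Each of the $2m+1$ steps of (15), including its conditions $0\le K\le K'\le I$, is thus a quantifier-free linear formula of size $O(\|\Pi\|)$.

In any model of the theory, $I$ is a model of $\Pi$. Applying Lemma 6 along (15) gives $I\le L$. So $L=I$, and $I$ is stable by Lemma 5.

Conversely, let $\Pi$ be tame with at most $m$ caps, and let $I$ be stable, so that $L=I$. Apply Lemma 7 repeatedly, starting from the zero state. Its second alternative increases the number of full caps, and so occurs at most $m$ times. After at most $m$ jumps, a derivation therefore reaches $I$. Appending trivial steps $I\Rightarrow I\to I$ as needed gives (15). □

**Proof of Corollary 1.** The upper bound is Theorem 3. For the lower bound, let $n':=\lfloor n/C\rfloor$ for a sufficiently large absolute constant $C$, and let $m':=\min(m,n')$. The program $\Pi^\oplus_{n',m',2}$ is tame, has size at most $n$, and has at most $m$ caps. By Theorem 1(ii), it requires size $\Omega(n'm')=\Omega(nm)$. □

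**Proof of Corollary 2.** Suppose that $\oplus\notin\mathcal R$. If $\otimes\notin\mathcal H$, then no cycle has an expanding arc. If $\barwedge\notin\mathcal R$, then no cycle has a $\oplus$-node or a $\barwedge$-node. In both cases the programs have no caps and are tame, so Theorem 3 applies with $m=0$.

If $\oplus\in\mathcal R$, the class contains the programs $\Pi^\oplus_{n,n,2}$. If $\otimes\in\mathcal H$ and $\barwedge\in\mathcal R$, it contains the programs $\Pi^\otimes_{n,n,2}$. These have size $O(n)$, and by Theorem 1 they require theories of size $\Omega(n^2)$. □
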